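\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}

\newcommand{\mech}{{\tt ECHO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title{\textbf{Payoff Reports Verify One's Own Tastes:\\ Dynamic Mechanism Design with Interdependent Valuations and Proportional Gaussian Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon mechanisms in which agents with interdependent valuations report their types, receive an allocation, and then report their realized payoffs. An agent's payoff report is normally used to discipline the other agents. We show that, if type reports are concealed until the round ends, it also verifies her \emph{own} valuation of her partners' types, up to an affine transformation. In our model types follow independent full-support Markov processes, payoffs carry Gaussian noise proportional to the spread of the valuation, and incentive compatibility is Bayesian. We consider rules that give every allocation a probability bounded away from zero. For these rules we find a necessary and sufficient condition for implementation when payoff reports are settled within the round by payments of bounded variance. The implementing mechanism makes truthful payoff reports strictly optimal. Two consequences follow in smooth environments. First, suppose that the unverified part of each type is a scalar intensity which multiplies the valuation and does not affect future types. Then, under sign and non-degeneracy conditions, the optimal revenue is given by Myerson's formula, whatever the dimension of the types. Second, suppose that every agent has at least one verified coordinate. Then, for an open and dense set of transition kernels, every such allocation rule is implementable with no information rent, even for agents whose types affect nobody else.
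\end{abstract}

\section{Introduction}

Consider a hospital that hires several outside experts through a platform. Each expert knows the quality of her work. The hospital knows how much it cares about each kind of work. When the job is done, the hospital sees how well things went overall, but it cannot tell which expert was responsible, or how much was luck. Qualities and needs change over time, and the platform assigns the experts anew in every round.

It is well understood that the hospital's experience can keep the experts honest. An expert who overstates her quality produces a disappointing outcome, and her payment can be tied to that outcome. The hospital's own needs look different. They affect no other party's payoff and are independent of everything that the other parties know. It seems that the platform must screen them in the classical way. This costs information rents, and with several kinds of work it is a multidimensional screening problem with no general solution.

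This paper shows that the hospital's experience also tests the hospital. Suppose that the platform keeps the experts' reported qualities to itself until the hospital has reported its payoff. A hospital that cares mostly about radiology learns mostly about the radiologist. If it claimed to care about pathology, it must now produce a payoff report that tracks the pathologist's quality, and it lacks the information to do so. A hospital that understates all of its values by the same factor has no such difficulty, since it can rescale what it saw. Thus the direction of its tastes can be tested, and their intensity cannot. We make this observation exact for general valuations, and show that the test can be run with noisy payoffs and at no expected cost.

\subsection{Prior work}

With private values, \citet{BV10} and \citet{AS13} implement efficient dynamic policies. With interdependent values and multidimensional types, efficiency is generally impossible when payments depend on type reports alone \citep{JM01}. \citet{M04} restores it by adding a stage of payoff reports. \citet{M07} uses this stage to extract surplus with independent signals, and \citet{HL16} extend the efficiency result to a dynamic setting with a balanced budget. In these mechanisms an agent is disciplined by the payoff reports of \emph{others}. In the mechanism of \citet{M04} she is indifferent about her own report, and its fragility has drawn criticism \citep{JM06}. Partly for this reason, \citet{B24} replace payoff reports by external data.

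Our starting point is \citet{NZND15}, who build on \citet{NZ13}. Their mechanism {\tt MATRIX} conceals the type reports and fines an agent whose payoff report differs from the value implied by them. The purpose of the fine is to break the indifference, in a model without noise. They ask for a characterization of the mechanisms with their properties, and note that the limits of what can be achieved in this domain are unknown. We determine these limits in a Bayesian version of their model with noise. It turns out that comparing an agent's payoff report with the concealed type reports enlarges the set of implementable outcomes.

The closest earlier idea is due to \citet{K20}. There a principal gives agents additional signals, randomizes secretly over the information structure, and cross-checks their reports. Under a spanning condition she extracts the full surplus; see also \citet{I23} and, for secret tests of a monitor, \citet{R12}. In our setting the designer cannot choose the signals. An agent observes only her payoff, and the question is which of her lies that observation exposes.

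We also use several known tools. Side bets that remove rents go back to \citet{CM88}, \citet{RS88} and \citet{MR92}. \citet{L18} and \citet{N19} develop dynamic versions based on correlation across agents, which is absent here. Scoring one agent's report against another's is the idea of peer prediction \citep{MRZ05}. Our score is an instance of the variational formula for $f$-divergences \citep{NWJ10}, which \citet{KS18} apply to peer prediction. Analyzing multidimensional types along rays goes back at least to \citet{A96}.

\subsection{Contributions}

We propose a mechanism named \mech, for {\bf E}xperience {\bf C}hecked against the {\bf H}idden reports of {\bf O}thers. Table~\ref{tab} places it among the known ways of testing a type report.

\begin{table}[h]
\centering
\begin{tabular}{|p{0.29\textwidth}|p{0.29\textwidth}|p{0.31\textwidth}|}\hline
Evidence & What is tested & Source \\ \hline
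Others' correlated types & The agent's beliefs & \citet{CM88} \\ \hline
Others' payoffs & Her effect on others & \citet{M04,M07} \\ \hline
Her report of a designed signal & Her information, under a spanning condition & \citet{K20} \\ \hline
Her report of her own payoff & Her own valuation, up to an affine map & \mech\ (this paper) \\ \hline
\end{tabular}
\caption{Ways of testing an agent's type report.}
\label{tab}
\end{table}

We attach to each type a \emph{label}. It records the type's effect on the other agents, and its own valuation as a function of their types, up to an affine map. Our main results assume independent full-support transitions and proportional Gaussian noise. They concern Bayesian incentive compatibility, and the rules that we implement \emph{explore}, meaning that every allocation has probability at least some $\eta>0$.

\begin{itemize}
\item We characterize implementation by payments of bounded variance that settle payoff reports within the round (Theorem~\ref{thm:main}). The gain from a lie must be bounded by a quadratic function of the change in label. With finitely many types, this says only that lies which preserve the label must be unprofitable. Truthful payoff reports are strictly optimal in \mech.
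\item We show that publishing the type reports early removes exactly the part of the label that describes the agent's own valuation (Proposition~\ref{prop:public}).
\item We find the optimal revenue in smooth environments where the unverified part of a type is a transient scalar intensity multiplying a nonnegative service level that varies with the allocation (Theorem~\ref{thm:rev}). This covers markets with any number of clients and experts and multidimensional tastes. The upper bound holds for all mechanisms.
\item In smooth environments where every agent has a verified coordinate, we show that generic transition kernels remove the remaining constraints. Every exploring allocation rule can be implemented with strict incentives in both stages and zero rents (Theorem~\ref{thm:all}). Revenue then comes arbitrarily close to the first-best welfare.
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} proves these results. Section~\ref{sec:general} treats other noise levels, including no noise, and Section~\ref{sec:concl} concludes.

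\section{Background and Model}
\label{sec:model}

There are agents $N=\{1,\dots,n\}$, a finite set $A$ of allocations, rounds $t=0,1,\dots$, and a discount factor $\delta\in(0,1)$. Agent $i$ has a private type $\theta_{i,t}$ in a compact subset $\Theta_i$ of a Euclidean space, which carries a reference probability measure $\nu_i$. Her valuation $v_i(a,\theta)$ is bounded, and utility is quasi-linear. All functions are Borel. When $i$ is fixed, we write $z$ for the profile $\theta_{-i}$ and $\nu_{-i}=\prod_{j\ne i}\nu_j$.

\paragraph{\sc Type Transitions}
Initial types are independent. Given the allocation $a$, types move independently, with transition densities $q_i(\theta_i'\mid a,\theta_i)$. Throughout, the initial and transition densities with respect to $\nu_i$ are bounded above and away from zero. The first-best welfare is the bounded solution of
\[
W(\theta)=\max_{a\in A}\Big[\sum_{j}v_j(a,\theta)+\delta\,\E[W(\theta')\mid a,\theta]\Big].
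\]

\paragraph{\sc Proportional Noise, PN}
After the allocation, agent $i$ privately observes her payoff
\[
y_i=v_i(a,\theta)+\sigma_i(a,\theta_i)\,\varepsilon_i ,
\]
where the $\varepsilon_i$ are standard normal and independent of each other and of everything else. There is a set $A_i\subseteq A$ of allocations at which $i$ is \emph{exposed}. For $a\notin A_i$, her valuation does not depend on $z$; for instance, she is not selected. For $a\in A_i$, both $\sigma_i(a,\theta_i)$ and the variance of $v_i(a,\theta_i,\cdot)$ under $\nu_{-i}$ are bounded above and away from zero.

\begin{definition}[Proportional Noise, PN]
For every $i$ and $a\in A_i$ there is a probability measure $\mu_{i,a}$ on $\Theta_{-i}$, with a $\nu_{-i}$-density bounded above and away from zero, such that
$\operatorname{Var}_{\mu_{i,a}}v_i(a,\theta_i,\cdot)/\sigma_i(a,\theta_i)^2$
does not depend on $\theta_i$.
\end{definition}

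PN restricts the noise and not the valuations. It says that all types of an agent have the same signal-to-noise ratio, which may be arbitrarily small. It holds for separable valuations $v_i=\sum_j v_{ij}(a,\theta_j)$ with noise of fixed variance. It also holds in the following market, where noise enters through the quality delivered.

\begin{example}\label{ex}
There are $d\ge2$ experts and any positive number of clients. An allocation gives each client $i$ a set $a_i$ of experts, and these sets are disjoint. Expert $k$ has a quality $x_k$ in an interval $I\subset(0,\infty)$, and a value $s_k<0$ for being hired. Client $i$ has an intensity $s_i>0$ and weights $u_i\in\R^d$ that sum to one, each at least some fixed $\underline u\in(0,1/d)$. Each $s_i$ and $s_k$ ranges over a compact interval. The client's payoff is
\[
y_i=s_i\sum_{k\in a_i}u_{ik}\,(x_k+\sigma\varepsilon_{ik}),
\]
with $\sigma>0$ and independent standard normal $\varepsilon_{ik}$. Under uniform reference measures, the variances of her valuation and of her noise are both constant multiples of $s_i^2\sum_{k\in a_i}u_{ik}^2$. Hence PN holds.
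\end{example}

For $a\in A_i$, let $m_{i,a}(\theta_i)$ be the $\mu_{i,a}$-mean of $v_i(a,\theta_i,\cdot)$. Define the standardized valuation and payoff
\[
g_{i,a}(\theta)=\frac{v_i(a,\theta)-m_{i,a}(\theta_i)}{\sigma_i(a,\theta_i)},\qquad
e_i=\frac{y_i-m_{i,a}(\theta_i)}{\sigma_i(a,\theta_i)}=g_{i,a}(\theta)+\varepsilon_i .
\]
Once a type has been reported, reporting $y_i$ is equivalent to reporting $e_i$. We use the latter.

\paragraph{\sc Plans}
A history $h$ lists the past type reports and allocations. A \emph{plan} $\langle f,p\rangle$ consists of allocation probabilities $f(a\mid h,\hth)$ and uniformly bounded payments $p_i(h,\hth,a)$ to the agents. It describes what the designer wants to achieve. The plan, or the rule $f$, \emph{explores} if $f\ge\eta$ everywhere for some $\eta>0$.

Type reports are published at the end of each round. If the others are truthful, agent $i$'s belief about their current types is therefore a measure $\beta_h$ that depends only on $h$. Let $U_i(h,\theta_i)$ be her expected discounted utility under the plan when everyone is truthful from now on. If she reports $\hth_i$ now and is truthful afterwards, she gains
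\begin{align}
D_i(h,\theta_i,\hth_i)=\int\sum_a f(a\mid h,\hth_i,z)\Big[&v_i(a,\theta_i,z)+p_i(h,\hth_i,z,a)\nonumber\\
&+\delta\,\E[U_i(h',\theta_i')\mid a,\theta_i]\Big]\beta_h(dz)-U_i(h,\theta_i),\label{eq:D}
\end{align}
where $h'$ is $h$ followed by $(\hth_i,z)$ and $a$. The function $D_i$ is bounded and vanishes when $\hth_i=\theta_i$. Without payoff reports, incentive compatibility would require $D_i\le0$ everywhere.

\paragraph{\sc Two-Stage Mechanisms}
In each round the agents first report their types privately. The allocation $a$ is drawn from $f$ and announced. The exposed agents then observe their payoffs and send reports $\hat e_j$. Finally, agent $i$ is paid $p_i(h,\hth,a)+b_i(h,\hth,a,\hat e)$, and the type reports are published.

We call $b_i$ the \emph{settlement}. Under truthful play, it must have a uniformly bounded second moment given $(h,\theta,a)$, and mean zero given $(h,\theta_i)$. The second requirement is a normalization, since a nonzero mean can be moved into $p_i$. Truthful play thus yields the allocations and the interim utilities of the plan.

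\begin{definition}[Implementation]
The settlements \emph{implement} the plan if, for all $i$, $h$ and $\theta_i$, no strategy gives agent $i$ more than $U_i(h,\theta_i)$ when the others are truthful. The mechanism is \emph{individually rational} if $U_i(h,\theta_i)\ge0$ for all $i,h,\theta_i$.
\end{definition}

We admit every strategy under which each round's payment is integrable, and evaluate it by the upper limit of its expected discounted partial sums.

\paragraph{\sc Label Condition, LC}
For a function $g$ on $\Theta_{-i}$, let $(g\otimes g)(z,z')=g(z)g(z')$. The \emph{label} of $\theta_i$ is
\[
\ell_i(\theta_i)=\Big(\underbrace{\big(g_{i,a}(\theta_i,\cdot)\otimes g_{i,a}(\theta_i,\cdot)\big)_{a\in A_i}}_{\text{own part}},\ \underbrace{\big(g_{j,a}(\theta_i,\cdot)\big)_{j\ne i,\ a\in A_j}}_{\text{peer part}}\Big).
\]
It lies in a Hilbert space $\mathcal H_i$, the direct sum of the spaces $L^2(\mu_{i,a}\otimes\mu_{i,a})$ for the own part and of copies of $L^2(\nu_{-i})$ for the peer part.

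The product $g\otimes g$ determines $g$ up to sign. So under PN, two types have the same label exactly when two things hold for almost every $z$. They give the other agents the same valuations. And at each allocation their own valuations, as functions of $z$, are related by an invertible affine map.

\begin{definition}[Label Condition, LC]
A plan satisfies LC if there are a constant $K\ge 0$ and vectors $\xi_i(h,\hth_i)\in\mathcal H_i$, whose components are jointly measurable and uniformly bounded functions, such that for all $i,h,\theta_i,\hth_i$,
\begin{equation}\label{eq:LC}
D_i(h,\theta_i,\hth_i)\le\ip{\xi_i(h,\hth_i)}{\Delta}+K\|\Delta\|^2,\qquad\text{where }\Delta=\ell_i(\theta_i)-\ell_i(\hth_i).
\end{equation}
\end{definition}

\section{The \mech\ Mechanism under PN}
\label{sec:main}

Take an exploring plan that satisfies LC, and put $K'=K+1$. We describe the settlement of agent $i$ after history $h$ and report $\hth_i$. For $a\in A_i$, abbreviate
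\[
g_a=g_{i,a}(\theta_i,\cdot),\quad \hat g_a=g_{i,a}(\hth_i,\cdot),\quad P_a=g_a\otimes g_a,\quad \hat P_a=\hat g_a\otimes\hat g_a,\quad \mu_a=\mu_{i,a}.
\]
Let $\xi_a$ and $\xi_{j,a}$ be the own and peer components of $\xi_i(h,\hth_i)$. Let $\pi_a$ and $\tilde\pi_a$ be the densities of the measure $f(a\mid h,\hth_i,z)\beta_h(dz)$ with respect to $\mu_a$ and $\nu_{-i}$. Because the plan explores, they are bounded away from zero.

Put $\zeta_a=2K'\hat P_a-\xi_a$. Symmetrize $\zeta_a$ in its two arguments, and then subtract its $\mu_a$-mean in each argument in turn. Call the result $\zeta_a^\circ$. Define
\[
w_a=C-\tfrac12\zeta_a^\circ,
\]
where $C$ is one constant, large enough that $w_a\ge1$ for all $i,a,h,\hth_i$. Finally, let
\[
L_a(\hat e;z,z')=\big(\hat g_a(z)-\hat g_a(z')\big)\Big(\hat e-\frac{\hat g_a(z)+\hat g_a(z')}{2}\Big),\qquad S(L)=L+1-\exp(-L).
\]
If both of the agent's reports are true, $L_a$ is the log-likelihood ratio that her payoff gives to the profile $z$ against an alternative profile $z'$.

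\begin{mechanism}[\mech]
Suppose that the others report $z$ and the allocation is $a$. Put $R_j=\hat e_j-g_{j,a}(\hth_i,z)$. The settlement of agent $i$ is
\begin{align}
b_i={}&\mathbf 1\{a\in A_i\}\,\frac{2}{\pi_a(z)}\int w_a(z,z')\,S\big(L_a(\hat e_i;z,z')\big)\,\mu_a(dz')\label{eq:own}\\
&-\sum_{a'\in A_i}\Big(2C\|\hat g_{a'}\|^2+\ip{\zeta_{a'}}{\hat P_{a'}}\Big)\label{eq:fee}\\
&-\frac1{\tilde\pi_a(z)}\sum_{j\ne i:\ a\in A_j}\Big(\xi_{j,a}(z)R_j+K'(R_j^2-1)\Big).\label{eq:peer}
\end{align}
\end{mechanism}

Line \eqref{eq:own} rewards the agent when her payoff report distinguishes the concealed profile from the alternatives. Line \eqref{eq:fee} charges her what the reported type would expect to earn in this way. Line \eqref{eq:peer} checks her type report against the payoffs of the others.

\subsection{Incentive compatibility}

\begin{theorem}\label{thm:main}
Under PN, an exploring plan can be implemented if and only if it satisfies LC. In that case \mech\ implements it. Moreover, in \mech\ every type report with a false label is strictly unprofitable, and after a truthful type report the true payoff is the unique optimal report of an exposed agent.
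\end{theorem}

The main step is to compute the value of line \eqref{eq:own} to an agent who may lie in both stages.

\begin{lemma}\label{lem:own}
Fix $a\in A_i$. Suppose that type $\theta_i$ reports $\hth_i$, uses any rule for her payoff report, and faces truthful opponents. The contribution of allocation $a$ to the expectation of \eqref{eq:own} is at most
\[
2C\|g_a\|^2+\ip{\zeta_a}{P_a}.
\]
If $\theta_i=\hth_i$, the report $\hat e_i=e_i$ attains this bound, and it is the unique maximizer for every $e_i$.
\end{lemma}

\begin{proof}
We drop the index $a$ and write $\phi$ for the standard normal density. It suffices to consider deterministic rules $e\mapsto\hat e(e)$. The event that the allocation is $a$, the others have types $z$, and $e_i=e$ has density $\pi(z)\phi(e-g(z))$ with respect to $\mu(dz)\,de$. The factor $\pi$ cancels, so the contribution equals $\int J(e,\hat e(e))\,de$, where
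\[
J(e,\hat e)=2\iint w(z,z')\,\phi(e-g(z))\,S\big(L(\hat e;z,z')\big)\,\mu(dz)\mu(dz').
\]
For fixed $(e,\hat e)$ the integrand is bounded. Since $w$ is symmetric and $L$ is antisymmetric in $(z,z')$,
\[
J(e,\hat e)=\iint w\,\big[\alpha S(L)+\alpha' S(-L)\big]\,d\mu\,d\mu,\qquad \alpha=\phi(e-g(z)),\quad \alpha'=\phi(e-g(z')).
\]
The bracket is strictly concave in $L$, with derivative $\alpha(1+\exp(-L))-\alpha'(1+\exp L)$. Its unique maximizer is
\[
L^*=\log\frac{\alpha}{\alpha'}=\big(g(z)-g(z')\big)\Big(e-\frac{g(z)+g(z')}2\Big),
\]
and its maximum is $(\alpha-\alpha')L^*\ge0$. Also $\int(\alpha-\alpha')L^*\,de=(g(z)-g(z'))^2$. The contribution is therefore at most
\[
\iint w(z,z')\,\big(g(z)-g(z')\big)^2\,\mu(dz)\mu(dz').
\]
As $g$ has mean zero, $\iint(g(z)-g(z'))^2=2\|g\|^2$. As $\zeta^\circ$ has mean zero in each argument,
\[
\iint\zeta^\circ(z,z')\big(g(z)-g(z')\big)^2=-2\ip{\zeta^\circ}{P}=-2\ip{\zeta}{P}.
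\]
The last equality holds because $P$ is itself symmetric with mean zero in each argument. Substituting $w=C-\zeta^\circ/2$ gives the bound.

If $g=\hat g$, the report $\hat e=e$ makes $L=L^*$ for all pairs $(z,z')$ at once. Any other report makes $L\ne L^*$ whenever $g(z)\ne g(z')$. These pairs have positive measure, and $w\ge1$, so $J$ is strictly smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let type $\theta_i$ report $\hth_i$. With truthful opponents, $R_j=\Delta_{j,a}(z)+\varepsilon_j$, where $\Delta_{j,a}$ is the corresponding peer component of $\Delta$. Hence \eqref{eq:peer} has expectation
\[
-\sum_{j\ne i}\sum_{a\in A_j}\Big(\ip{\xi_{j,a}}{\Delta_{j,a}}+K'\|\Delta_{j,a}\|^2\Big).
\]
For the other two lines, use Lemma~\ref{lem:own} together with
\[
2\ip{\hat P_a}{P_a-\hat P_a}=\|P_a\|^2-\|\hat P_a\|^2-\|P_a-\hat P_a\|^2,\qquad \|P_a\|=\|g_a\|^2 .
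\]
Whatever payoff she reports, we obtain
\begin{equation}\label{eq:key}
\E\,b_i\le\Phi_i(\theta_i)-\Phi_i(\hth_i)-\ip{\xi_i(h,\hth_i)}{\Delta}-K'\|\Delta\|^2,
\end{equation}
where
\[
\Phi_i(\theta_i)=\sum_{a\in A_i}\big(2C\|g_a\|^2+K'\|g_a\|^4\big).
\]
Under truthful play $\E\,b_i=0$. The second moment is uniformly bounded, because $L_a$ and $R_j$ are affine functions of normal variables with bounded coefficients. So $b_i$ is a settlement.

Under PN, $\Phi_i$ is constant. Adding \eqref{eq:LC} and \eqref{eq:key} gives
\[
D_i(h,\theta_i,\hth_i)+\E\,b_i\le-\|\Delta\|^2 .
\]
Thus, under any strategy and at any round $t$, the expected current utility plus $\delta\,\E\,U_i(h_{t+1},\theta_{i,t+1})$ is at most $U_i(h_t,\theta_{i,t})$. Sum these inequalities with discounting. Since $U_i$ is bounded, no strategy yields more than $U_i$. The inequality is strict when $\Delta\ne0$. The agent's payoff report affects her utility only through \eqref{eq:own}, so the last claim of the theorem follows from Lemma~\ref{lem:own}.

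\emph{Necessity.} Let arbitrary settlements implement the plan. Fix $i,h,\hth_i$. For a vector $\gamma$ indexed by the agents exposed at $a$, put
\[
B(z,a,\gamma)=\E\,b_i(h,\hth_i,z,a,\gamma+\varepsilon),\qquad \hat\gamma_j=g_{j,a}(\hth_i,z).
\]
A change of measure gives
\[
B(z,a,\gamma)=\E\Big[b_i(h,\hth_i,z,a,\hat\gamma+\varepsilon)\exp\big((\gamma-\hat\gamma)\cdot\varepsilon-\tfrac12|\gamma-\hat\gamma|^2\big)\Big].
\]
By the Cauchy--Schwarz inequality and the second moment bound, $B$ is finite, and its first two derivatives in $\gamma$ are uniformly bounded on bounded sets. On such sets,
\begin{equation}\label{eq:taylor}
B(z,a,\gamma)\ge B(z,a,\hat\gamma)+\nabla B(z,a,\hat\gamma)\cdot(\gamma-\hat\gamma)-C_1|\gamma-\hat\gamma|^2 .
\end{equation}

Consider the following deviation of type $\theta_i$. For each $a\in A_i$ she picks a sign $\iota_a$ with $\ip{\iota_ag_a}{\hat g_a}\ge0$. She reports $\hth_i$, then reports $\iota_ae_i$, and is truthful in later rounds. The payoff reports are then distributed as $\gamma+\varepsilon$, with $\gamma_i=\iota_ag_a(z)$ and $\gamma_j=g_{j,a}(\theta_i,z)$ for $j\ne i$.

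This deviation is unprofitable, so $D_i+\E\,B(z,a,\gamma)\le0$. Also $\E\,B(z,a,\hat\gamma)=0$. Put $d_a=\iota_ag_a-\hat g_a$. Since all densities are bounded above and below, \eqref{eq:taylor} yields
\begin{equation}\label{eq:nec}
D_i\le\sum_{a}\ip{\omega_a}{d_a}+\sum_{j,a}\ip{\omega_{j,a}}{\Delta_{j,a}}+C_2\Big(\sum_a\|d_a\|^2+\sum_{j,a}\|\Delta_{j,a}\|^2\Big).
\end{equation}
Here $\omega_a=-\pi_a\,\partial_iB(\cdot,a,\hat\gamma)$ and $\omega_{j,a}=-\tilde\pi_a\,\partial_jB(\cdot,a,\hat\gamma)$. These functions are uniformly bounded and do not depend on $\theta_i$.

It remains to replace $d_a$ by $P_a-\hat P_a$. Drop the index $a$ and let $k=\iota g+\hat g$. Then $P-\hat P=\frac12(d\otimes k+k\otimes d)$. By the choice of sign, $\|k\|\ge\|\hat g\|$, so
\begin{equation}\label{eq:dP}
\|P-\hat P\|^2=\tfrac12\big(\|d\|^2\|k\|^2+\ip dk^2\big)\ge\tfrac12\|\hat g\|^2\|d\|^2 .
\end{equation}
The norm $\|\hat g\|$ is bounded away from zero. Hence the function
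\[
\xi=\frac{\omega\otimes\hat g}{\|\hat g\|^2}-\frac{\ip{\omega}{\hat g}}{2\|\hat g\|^4}\,\hat g\otimes\hat g
\]
is uniformly bounded. From $P-\hat P=d\otimes\hat g+\hat g\otimes d+d\otimes d$ we get
\[
\ip{\xi}{P-\hat P}=\ip{\omega}{d}+\ip{\xi}{d\otimes d},
\]
and the last term is at most $\|\xi\|\,\|d\|^2$ in absolute value. Substituting this and \eqref{eq:dP} into \eqref{eq:nec} gives \eqref{eq:LC}.
\end{proof}

\begin{corollary}\label{cor:finite}
Under PN and with finite type spaces, an exploring plan can be implemented if and only if $D_i(h,\theta_i,\hth_i)\le0$ whenever $\ell_i(\theta_i)=\ell_i(\hth_i)$.
\end{corollary}

\begin{proof}
LC implies the condition. Conversely, $D_i$ is bounded and $\|\Delta\|$ takes finitely many values, so \eqref{eq:LC} holds with $\xi_i=0$ and $K$ large.
\end{proof}

\subsection{Why publishing the type reports would not work}

\begin{proposition}\label{prop:public}
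Suppose that type reports are published before payoffs are reported. Then an exploring plan can be implemented if and only if it satisfies LC with each label replaced by its peer part.
\end{proposition}

\begin{proof}
For sufficiency, use line \eqref{eq:peer} alone. An agent's payoff report then has no effect on her utility, and the rest of the argument is unchanged. For necessity, the deviating agent now sees $z$. She can recover $\varepsilon_i$ and report $\hat g_a(z)+\varepsilon_i$. This gives \eqref{eq:nec} with $d_a=0$.
\end{proof}

For a client in Example~\ref{ex}, the peer part of the label is constant. With early publication she faces the classical constraints $D_i\le0$, and the second stage is useless for screening her. Ex-post incentive compatibility, in the sense that truth-telling stays optimal for an agent who knows $z$, implies incentive compatibility under early publication. So the gains described below require a Bayesian solution concept.

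\subsection{Optimal revenue}

We now turn to continuous types. A function is called $C^2$ if it extends to a $C^2$ function on the ambient Euclidean space.

\begin{definition}[Smooth environment]
The environment is \emph{smooth} if the following hold.
\begin{enumerate}
\item $\Theta_i=\Lambda_i\times S_i$, where each factor is compact and convex with nonempty interior in its own Euclidean space, possibly of dimension zero. The measure $\nu_i$ is uniform. We write $\theta_i=(\lambda_i,s_i)$.
\item The valuations, the transition densities, and $\sigma_i(a,\cdot)$ for $a\in A_i$ are $C^2$. The initial densities are continuous.
\item The label depends only on $\lambda_i$, and $\|\ell_i(\lambda_i)-\ell_i(\lambda_i')\|\ge c\,|\lambda_i-\lambda_i'|$ for some $c>0$.
\end{enumerate}
\end{definition}

We call $\lambda_i$ the \emph{verified} coordinates. Example~\ref{ex} is smooth whenever its densities satisfy the second item, with $\lambda_k=x_k$ for experts and $\lambda_i=u_i$ for clients. To see this, consider the allocation that gives client $i$ all the experts. There $g_{i,a}=u_i\cdot(x-\bar x)/(\sigma|u_i|)$, where $\bar x$ is the vector of midpoints. This has slope bounded away from zero in each $x_k$. Its tensor square is, up to a scaled isometry, the matrix $u_iu_i^\top/|u_i|^2$, which is a bi-Lipschitz function of $u_i$ on the simplex.

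The next lemma says that in a smooth environment it is enough to deter lies about $s_i$.

\begin{lemma}\label{lem:smooth}
In a smooth environment, consider a set of histories on which the functions $\theta_i\mapsto D_i(h,\theta_i,\hth_i)$ have uniformly bounded $C^2$ norms and satisfy
\[
D_i\big(h,(\hat\lambda_i,s_i),\hth_i\big)\le-c_0|s_i-\hat s_i|^2
\]
for a constant $c_0>0$. Then \eqref{eq:LC} holds on these histories, with uniform bounds on $\xi_i$ and $K$.
\end{lemma}

\begin{proof}
Drop $i$, and write $D(\lambda,s)$ for the gain. Let $\kappa=\nabla_\lambda D(\hat\lambda,\hat s)$. Expanding in $\lambda$ and using the Lipschitz continuity of $\nabla_\lambda D$ in $s$,
\begin{align*}
D(\lambda,s)&\le-c_0|s-\hat s|^2+\kappa\cdot(\lambda-\hat\lambda)+C_1|s-\hat s|\,|\lambda-\hat\lambda|+C_1|\lambda-\hat\lambda|^2\\
&\le\kappa\cdot(\lambda-\hat\lambda)+C_2|\lambda-\hat\lambda|^2 .
\end{align*}
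The components of $\ell$ have uniformly bounded first and second derivatives in $\lambda$. Let $T$ be the derivative of $\ell$ at $\hat\lambda$. Then $\|Tx\|\ge c|x|$ for all $x$. This follows from the third item of the definition at interior points, and by continuity at boundary points. So $\xi=T(T^*T)^{-1}\kappa$ has uniformly bounded components, and
\[
\ip{\xi}{\Delta}=\kappa\cdot(\lambda-\hat\lambda)+O(|\lambda-\hat\lambda|^2).
\]
Finally, $|\lambda-\hat\lambda|\le\|\Delta\|/c$.
\end{proof}

\begin{definition}[Transient Intensities, TI]
Each $S_i$ is an interval $[\underline s_i,\bar s_i]$ of positive length, and $v_i(a,\theta)=s_i\,r_i(a,\lambda)$. The service level $r_i$ is nonnegative and, for every $\lambda$, is not constant in $a$. The density $q_i(\cdot\mid a,\lambda_i,s_i)$ does not depend on $s_i$.
\end{definition}

The valuations in Example~\ref{ex} have this form. TI allows $\lambda_i$ to be persistent, to respond to the allocation, and to be correlated with $s_i$.

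Let $F_i(\cdot\mid\lambda_i)$ be the initial distribution function of $s_i$ given $\lambda_i$. Define the virtual value
\[
\psi_i(\theta_i)=s_i-\frac{1-F_i(s_i\mid\lambda_i)}{F_i'(s_i\mid\lambda_i)} .
\]
Let $\bar\psi_i(\lambda_i,\cdot)$ be its ironed version. We use the following facts from \citet{My81}. The function $\bar\psi_i$ is bounded and nondecreasing in $s_i$. For every bounded nondecreasing function $X$ of $s_i$,
\begin{equation}\label{eq:iron}
\E[\psi_iX\mid\lambda_i]\le\E[\bar\psi_iX\mid\lambda_i],
\end{equation}
with equality if $X$ depends on $s_i$ only through $\bar\psi_i$.

Revenue is the expected discounted sum of the net payments to the designer. Put $V(a,\lambda)=\E[W(\theta')\mid a,\lambda]$.

\begin{theorem}[Optimal revenue]\label{thm:rev}
In a smooth environment with PN and TI, the supremum of revenue over implementable, individually rational plans is
\[
\mathrm{Rev}^*=\E\max_{a\in A}\Big[\sum_i\bar\psi_i(\theta_i)\,r_i(a,\lambda)+\delta V(a,\lambda)\Big],
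\]
where the expectation is over the initial types. No mechanism, with any messages and any disclosure policy, earns more in a Bayes--Nash equilibrium in which every initial type best responds and has nonnegative expected utility.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix such an equilibrium. Let $U_i(\theta_i)$ be the utility of initial type $\theta_i$, and let $X_i(\theta_i)=\E[r_i(a_0,\lambda)\mid\theta_i]$.

Type $(\lambda_i,s)$ can imitate type $(\lambda_i,s')$ throughout the game. The two have the same label, so she can convert her round-$0$ payoff into one with the right joint law with the others' types and payoffs. Her later types have the right law by TI. Therefore
\[
U_i(\lambda_i,s)\ge U_i(\lambda_i,s')+(s-s')X_i(\lambda_i,s') .
\]
It follows that $X_i$ is nondecreasing in $s$ and that $U_i(\lambda_i,s)=U_i(\lambda_i,\underline s_i)+\int_{\underline s_i}^sX_i(\lambda_i,s')\,ds'$. Since $U_i(\lambda_i,\underline s_i)\ge0$, integration by parts gives $\E\,U_i\ge\E[(s_i-\psi_i)X_i]$.

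Welfare is at most $\E[\sum_is_ir_i(a_0,\lambda)+\delta V(a_0,\lambda)]$, and revenue is welfare minus $\sum_i\E\,U_i$. By \eqref{eq:iron}, revenue is at most
\[
\E\Big[\sum_i\bar\psi_i\,r_i(a_0,\lambda)+\delta V(a_0,\lambda)\Big]\le\mathrm{Rev}^* .
\]

\emph{The plan from round $1$ on.} Fix a small $\eta>0$. Let $W^\eta$ be the optimal welfare among policies that give every allocation probability at least $\eta$, and let $f^\eta$ be a stationary policy attaining it. The two Bellman operators differ by $O(\eta)$ on bounded sets of functions, so $W^\eta\to W$ uniformly as $\eta\to0$. Define $V^\eta$ from $W^\eta$ as $V$ was defined from $W$.

For $t\ge1$, use $f^\eta$ and the team payments $p_i=\sum_{j\ne i}v_j(a,\hth)+C_0$. Then
\[
U_i(h,\theta_i)=\int W^\eta(\theta_i,z)\,\beta_h(dz)+\frac{C_0}{1-\delta},
\]
which is nonnegative for a large constant $C_0$. Substituting into \eqref{eq:D} and using the Bellman inequality for $W^\eta$,
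\[
D_i\le\int\sum_af^\eta(a\mid\hth_i,z)\sum_{j\ne i}\big[v_j(a,\hth_i,z)-v_j(a,\theta_i,z)\big]\,\beta_h(dz).
\]
The bracket equals $-\sigma_j(a,\theta_j)\Delta_{j,a}(z)$ if $a\in A_j$, and is zero otherwise. So \eqref{eq:LC} holds at these histories with $K=0$.

\emph{The plan in round $0$.} Choose uniformly bounded smooth functions $\chi_i^m$ with $\partial\chi_i^m/\partial s_i\ge1/m$ and $\chi_i^m\to\bar\psi_i$ almost everywhere. For example, extend $\bar\psi_i$ by projecting onto $\Lambda_i\times S_i$, mollify, and add $s_i/m$. For $\tau>0$, let
\begin{equation}\label{eq:soft}
f(a\mid\theta)\ \propto\ \exp\Big(\tau\Big[\sum_i\chi_i^m(\theta_i)\,r_i(a,\lambda)+\delta V^\eta(a,\lambda)\Big]\Big).
\end{equation}
This rule is $C^2$ and bounded away from zero. Let $X_i(\theta_i)$ be the expected service level under it. Then
\[
\frac{\partial X_i}{\partial s_i}=\tau\,\frac{\partial\chi_i^m}{\partial s_i}\ \E\big[\operatorname{Var}_{a\sim f(\cdot\mid\theta)}r_i(a,\lambda)\ \big|\ \theta_i\big],
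\]
which is at least some $c_1>0$ by TI and compactness. Pay
\[
p_i=-\hat s_iX_i(\hth_i)+\int_{\underline s_i}^{\hat s_i}X_i(\hat\lambda_i,s)\,ds-\delta V^\eta(a,\hat\lambda)-\frac{\delta C_0}{1-\delta}.
\]
The initial utility is then $U_i(\theta_i)=\int_{\underline s_i}^{s_i}X_i(\lambda_i,s)\,ds\ge0$. When $\lambda_i=\hat\lambda_i$,
\[
D_i=-\int_{\hat s_i}^{s_i}\big[X_i(\hat\lambda_i,s)-X_i(\hth_i)\big]\,ds\le-\frac{c_1}2(s_i-\hat s_i)^2 .
\]
The true type enters $D_i$ only through $v_i$, $V^\eta$ and $U_i$, all of which are $C^2$. So Lemma~\ref{lem:smooth} applies in round $0$. The whole plan satisfies LC, and Theorem~\ref{thm:main} implements it.

\emph{Its revenue.} By the computation used for the upper bound, the plan earns exactly
\[
\E\sum_af(a\mid\theta)\Big[\sum_i\psi_i\,r_i(a,\lambda)+\delta V^\eta(a,\lambda)\Big].
\]
As $m\to\infty$, this converges by dominated convergence to the same expression for the rule \eqref{eq:soft} with $\bar\psi_i$ in place of $\chi_i^m$. Under that rule, $X_i$ is nondecreasing in $s_i$ and depends on $s_i$ only through $\bar\psi_i$. The equality case of \eqref{eq:iron} lets us replace $\psi_i$ by $\bar\psi_i$. Letting $\tau\to\infty$ and then $\eta\to0$ gives $\mathrm{Rev}^*$.
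\end{proof}

If transitions do not depend on the allocation, the term $\delta V$ does not affect the maximization. In Example~\ref{ex} the first round is then a multi-item auction with additive clients, and its limiting form is simple. Expert $k$ goes to the client with the largest $\bar\psi_iu_{ik}$, provided that $\bar\psi_iu_{ik}x_k+\bar\psi_k>0$. This holds however short the quality interval $I$ is, although the stakes of the settlements depend on it.

\subsection{Full surplus extraction with persistent types}

Under TI the unverified coordinates earn rents. If they influence tomorrow's verified coordinates, the designer can test them one round later. We give the set of positive $C^2$ transition densities the $C^2$ topology.

\begin{theorem}\label{thm:all}
Consider a smooth environment with PN in which every $\Lambda_i$ has positive dimension. There is an open and dense set of transition densities for which the following holds, for every $\delta\in(0,1)$. Let $f$ be any exploring allocation rule, and let $U_i^0:\Theta_i\to\R$ be any $C^2$ functions. Then some implementable plan has allocation rule $f$, initial utilities $U_i^0$, and nonnegative utilities in all later rounds. In the implementing mechanism, every false type report is strictly unprofitable, and so is every false payoff report that follows a true type report.

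In particular, individually rational mechanisms earn revenue arbitrarily close to $\E\,W(\theta_0)$.
\end{theorem}

\begin{proof}
Fix an allocation $a^\circ$ and an agent $i$, whose index we drop. Let $k=\dim S$. For a $C^2$ map $G:\Lambda\to\R^{k+1}$, put
\[
\Gamma(\theta)=\E[G(\lambda')\mid a^\circ,\theta].
\]
Call $q(\cdot\mid a^\circ,\cdot)$ \emph{informative} if for some $G$ the $C^2$ distance between $\Gamma$ and the map $\theta\mapsto(s,|s|^2)$ is less than $\epsilon_0$. The constant $\epsilon_0>0$ depends only on $S$ and is chosen in Step 2. The set in the theorem consists of the densities that are informative for every agent.

\emph{Step 1: informative densities are open and dense.} For fixed $G$, the map $\Gamma$ depends continuously on $q$. This gives openness.

For density, approximate $q(\cdot\mid a^\circ,\cdot)$ in $C^2$ by a polynomial. Add a small polynomial in $\theta$ so that it integrates to one in $\theta'$. The result $\tilde q$ is a positive transition density, and its marginal in $\lambda'$ is a polynomial of some degree at most $m$. Since $\dim\Lambda\ge1$, there are polynomials $H_1,\dots,H_{k+1}$ on $\Lambda$ that are orthonormal for the uniform measure and orthogonal to all polynomials of degree at most $m$. For small $\epsilon>0$,
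\[
\tilde q(\theta'\mid\theta)+\epsilon\,(s,|s|^2)\cdot H(\lambda')
\]
is a positive transition density close to $q$. For this density, $G=H/\epsilon$ gives $\Gamma(\theta)=(s,|s|^2)$ exactly.

\emph{Step 2: a bet that exposes $s$.} We claim that for every $\hth$ and every $\kappa\in\R^k$ with $|\kappa|\le1$ there is a vector $\alpha$, bounded and continuous in $(\hth,\kappa)$, such that
\begin{equation}\label{eq:expose}
\alpha\cdot\big(\Gamma(\hat\lambda,s)-\Gamma(\hth)\big)\le\kappa\cdot(s-\hat s)-|s-\hat s|^2\qquad\text{for all }s\in S.
\end{equation}
Write $\Gamma=(\Gamma^1,\Gamma^2)\in\R^k\times\R$. Take $\alpha=(\alpha^1,-2)$, with $\alpha^1$ chosen so that $\nabla_s(\alpha\cdot\Gamma)(\hth)=\kappa$. For small $\epsilon_0$, the Jacobian of $\Gamma^1$ in $s$ is within $1/2$ of the identity. So $\alpha^1$ is uniquely determined and bounded by a constant that depends only on $S$. The Hessian of $\alpha\cdot\Gamma$ in $s$ is $-4I+O(\epsilon_0)$, which is at most $-2I$ for small $\epsilon_0$. Taylor's theorem gives \eqref{eq:expose}.

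\emph{Step 3: the plan.} Start with the rule $f$ and the payments that charge each agent her reported valuation in every round and add $U^0(\hth)$ in round $0$. Truthful utility is $U^0$ initially and zero afterwards. The gain from a lie is
\[
D^0=\int\sum_af(a\mid h,\hth,z)\big[v(a,\theta,z)-v(a,\hth,z)\big]\beta_h(dz)+\mathbf 1\{t=0\}\big[U^0(\hth)-U^0(\theta)\big].
\]
As a function of the true type $\theta$, it has uniformly bounded $C^2$ norm, however irregular $f$ is. It vanishes at $\theta=\hth$. Hence, for $\lambda=\hat\lambda$,
\[
D^0\le\kappa_0\cdot(s-\hat s)+C_1|s-\hat s|^2,\qquad |\kappa_0|\le C_1,
\]
where $\kappa_0=\kappa_0(h,\hth)$ is the gradient in $s$ at $\hth$. Apply \eqref{eq:expose} with $\kappa=-\kappa_0/(C_1+1)$, and multiply by $C_1+1$. This gives a bounded $\alpha(h,\hth)$ such that
\begin{equation}\label{eq:strict}
D^0+\alpha(h,\hth)\cdot\big(\Gamma(\theta)-\Gamma(\hth)\big)\le-|s-\hat s|^2\qquad\text{whenever }\lambda=\hat\lambda .
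\end{equation}

Now add to the agent's payment in round $t+1$ the amount
\[
\rho(h_{t+1},\hat\lambda_{t+1})=\frac{\mathbf 1\{a_t=a^\circ\}}{\delta\,f(a^\circ\mid h_t,\hth_t,z_t)}\ \alpha(h_t,\hth_t)\cdot\big(G(\hat\lambda_{t+1})-\Gamma(\hth_t)\big),
\]
where $z_t$ denotes the others' reports in round $t$. Put $\rho=0$ in round $0$. These payments are bounded, with uniformly bounded $C^2$ norm in $\hat\lambda_{t+1}$. Under truthful play, each has mean zero when viewed from the preceding round. So truthful utility rises by $\rho(h,\lambda)$, and the initial utility is still $U^0$. By \eqref{eq:D}, the new gain from a lie is
\[
D=D^0+\rho(h,\hat\lambda)-\rho(h,\lambda)+\alpha(h,\hth)\cdot\big(\Gamma(\theta)-\Gamma(\hth)\big).
\]
By \eqref{eq:strict} and Lemma~\ref{lem:smooth}, the new plan satisfies LC. Theorem~\ref{thm:main} implements it, and makes lies about $\lambda$ and about the payoff strictly unprofitable. A lie about $s$ alone has $D<0$ by \eqref{eq:strict} and $\E\,b\le0$ by \eqref{eq:key}, so it is strictly unprofitable too.

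To make later utilities nonnegative, pay a large constant $C_0$ in every round $t\ge1$ and charge $\delta C_0/(1-\delta)$ in round $0$. This changes neither $D$ nor the initial utility. For the last claim, take $f=f^\eta$ as in the proof of Theorem~\ref{thm:rev} and $U_i^0=0$. Revenue is then $\E\,W^\eta(\theta_0)$.
\end{proof}

Concealment is essential for this result. With early publication, a client in Example~\ref{ex} can simulate the types and payoffs of a client with a lower initial intensity $s'$ in every round. Compared with that type, she gains $(s-s')X_i(\lambda_i,s')$ in round $0$ and loses at most $2\delta\|v_i\|_\infty/(1-\delta)$ later. For a given exploring rule and small $\delta$, zero rents are then impossible under every transition density.

\section{Discussions on a General Result}
\label{sec:general}

We describe what remains true when PN fails.

\paragraph{\sc Arbitrary Noise Levels}
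Keep all the other assumptions of Section~\ref{sec:model}, and define labels using $\mu_{i,a}=\nu_{-i}$. This covers noise of fixed variance. The own part of a label now also records the agent's signal-to-noise ratio. LC still characterizes the implementable allocation rules, but our construction may leave rents to the types that observe more precisely.

\begin{proposition}
Suppose that transitions do not depend on the allocation. With or without PN, an exploring allocation rule belongs to some implementable plan if and only if it belongs to some plan that satisfies LC.
\end{proposition}

\begin{proof}
The necessity part of Theorem~\ref{thm:main} did not use PN, and neither did \eqref{eq:key}. Given a plan that satisfies LC, use \mech\ and add $\Phi_i(\hth_i)$ to agent $i$'s payment in every round. By \eqref{eq:LC} and \eqref{eq:key}, any strategy gives her at most the utility of the original plan plus $\E\sum_t\delta^t\Phi_i(\theta_{i,t})$, where time is counted from the current round. Truth-telling attains this bound. The second term does not depend on her strategy.
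\end{proof}

\paragraph{\sc No Noise}
Now let $y_i=v_i(a,\theta)$, as in \citet{NZND15}, and let the agents report $y_i$ itself. Suppose that the type spaces are convex bodies with uniform reference measures, and that the valuations are real analytic on a neighborhood of $\Theta=\prod_i\Theta_i$. Call $\theta_i$ and $\hth_i$ \emph{separated} if, for some allocation $a$, one of the following holds.
\begin{enumerate}
\item For some $j\ne i$, the functions $v_j(a,\theta_i,\cdot)$ and $v_j(a,\hth_i,\cdot)$ differ on $\Theta_{-i}$.
\item The gradients of $v_i(a,\theta_i,\cdot)$ and $v_i(a,\hth_i,\cdot)$ are linearly independent at some point of $\Theta_{-i}$.
\end{enumerate}

\begin{proposition}
In this setting, consider an exploring plan with $D_i(h,\theta_i,\hth_i)\le0$ for all pairs that are not separated. It is implemented by charging every agent a fixed, sufficiently large fine whenever some payoff report $\hat y_j$ differs from $v_j(a,\hth)$.
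\end{proposition}

\begin{proof}
No fine is paid under truthful play. Let the true and reported types be separated at $a$. We show that the fine is charged almost surely when $a$ is chosen.

In the first case, two distinct analytic functions differ almost everywhere, so agent $j$'s report triggers the fine. In the second case, some $2\times2$ minor of the Jacobian of
\[
z\mapsto\big(v_i(a,\theta_i,z),\,v_i(a,\hth_i,z)\big)
\]
is a nonzero analytic function. The map is thus a submersion almost everywhere, and preimages of null sets are null. Agent $i$ avoids the fine only if this pair lies on the graph of her reporting rule, which is a null subset of $\R^2$. For a randomized rule, condition on the randomization.

A separated lie is therefore fined with probability at least $\eta$. A fine of $\max_i\sup D_i/\eta$ deters it, and the other lies are unprofitable by assumption. We conclude by summing over rounds, as in Theorem~\ref{thm:main}.
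\end{proof}

In Example~\ref{ex} with $\sigma=0$, two types are separated exactly when their verified coordinates differ. The plans built for Theorems~\ref{thm:rev} and~\ref{thm:all} have $D_i\le0$ when these coordinates agree, and the imitation used for the upper bound only rescales a payoff. So the revenue conclusions of both theorems also hold in this example without noise, under the same assumptions on transitions.

\section{Conclusions and Future Work}
\label{sec:concl}

An agent's tastes determine what she learns from her own payoff, and a designer who conceals the other agents' reports can test what she has learned. Under proportional Gaussian noise, we characterized the exploring plans that this makes implementable. In smooth environments, the test reduces revenue maximization with multidimensional types and transient intensities to Myerson's problem. For generic transitions it removes all rents, provided that every agent has a verified coordinate.

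These results have limits. Exploration means that efficiency and optimal revenue are approached and need not be attained. The designer must know the type process and the noise, and agents must learn about their partners only through the allocation and their own payoffs. Truth-telling is an equilibrium, but we do not claim that it is the only one. As in \citet{CM88}, the stakes can be large when the evidence is weak. It would be useful to know how much of the gain survives a fixed bound on payments, and to find the least rents when the signal-to-noise ratio varies with the type.

\end{document}
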